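# Testing Correlation Clustering with k Clusters: Optimal Bounds for Every k

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled complete graph $G=(V,E^+\cup E^-)$ is *$k$-clusterable* if its vertices can be split into at most $k$ clusters with only $(+)$ edges inside clusters and only $(-)$ edges between them. Testing this property takes $\widetilde\Theta(1/\varepsilon)$ queries when $k$ is constant, and also when $k$ is unrestricted. We ask what happens in between. We show that for every $k$, the adaptive query complexity is
$$\Theta\left(\frac1\varepsilon+\min\left\{\frac{k^{5/4}}{\sqrt\varepsilon},\ \frac1{k\varepsilon^2}\right\}\right),$$
with absolute constants and no logarithmic factors. Thus the complexity is not monotone in $k$. It stays at $1/\varepsilon$ until $k=\varepsilon^{-2/5}$, rises to $\varepsilon^{-4/3}$ at $k=\varepsilon^{-2/3}$, and returns to $1/\varepsilon$ at $k=1/\varepsilon$. For one-sided error, we prove the different tight bound $\Theta(1/\varepsilon+k^{3/2}/\sqrt\varepsilon)$ for all $k<1/\varepsilon$. The best bounds previously known for general $k$ were $\Omega(1/\varepsilon)$ and $\widetilde O(k^2/\varepsilon^2)$.

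## 1 Introduction

In correlation clustering (Bansal et al., 2002), each pair of data points is labeled similar $(+)$ or dissimilar $(-)$. We seek a partition that contradicts as few labels as possible, often with a budget of $k$ clusters. Writing down a partition of $n$ points takes $\Omega(n)$ time. A property tester, in contrast, needs a number of queries independent of $n$ to tell whether a perfect partition exists or every partition errs on an $\varepsilon$ fraction of the pairs.

Deng, Gao, He and Wang (2026) study this testing problem with $k$ as an explicit parameter. They give a tester with $O(k^4\ln^4k/\varepsilon^4)$ queries, a lower bound of $\Omega(1/\varepsilon)$, and a matching $O(1/\varepsilon)$ tester for $k=2$. They also point out that values of $k$ up to about $1/\varepsilon$ are meaningful. As their addendum records, Goldreich & Ron (2011) had obtained $\widetilde O(1/\varepsilon)$ queries for constant $k$ and for an unrestricted number of clusters. For general $k$, the best bound we know is due to Blais & Seth (2024, Corollary 3), whose tester samples $\widetilde O(k/\varepsilon)$ vertices and makes $\widetilde O(k^2/\varepsilon^2)$ queries.

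Both ends of the range of $k$ therefore cost about $1/\varepsilon$, which suggests the following question.

> *Is $k$-clusterability testable with about $1/\varepsilon$ queries for every $k$? If not, which number of clusters is hardest to test?*

### 1.1 Our Contributions

The answer to the first question is no, and the hardest number of clusters is $k=\Theta(\varepsilon^{-2/3})$.

- We determine the two-sided query complexity up to a constant factor for every $k$.
- We determine the one-sided query complexity up to a constant factor for every $k$ outside the window $1/\varepsilon\le k<2/\varepsilon$.
- As a tool, we give an $O(1/\varepsilon)$-query tester for clusterability. This removes the logarithmic factors from the bound of Goldreich & Ron (2011).

Table 1: Query complexity of testing $k$-clusterability. The previous lower bound is $\Omega(1/\varepsilon)$ in every row.

| Range of $k$ | Previous upper bound | Two-sided error | One-sided error |
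|---|---|---|---|
| constant | $\widetilde O(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| $k\le\varepsilon^{-1/3}$ | $\widetilde O(k^2/\varepsilon^2)$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| $\varepsilon^{-1/3}\le k\le\varepsilon^{-2/5}$ | $\widetilde O(k^2/\varepsilon^2)$ | $\Theta(1/\varepsilon)$ | $\Theta(k^{3/2}/\sqrt\varepsilon)$ |
| $\varepsilon^{-2/5}\le k\le\varepsilon^{-2/3}$ | $\widetilde O(k^2/\varepsilon^2)$ | $\Theta(k^{5/4}/\sqrt\varepsilon)$ | $\Theta(k^{3/2}/\sqrt\varepsilon)$ |
| $\varepsilon^{-2/3}\le k<1/\varepsilon$ | $\widetilde O(k^2/\varepsilon^2)$ | $\Theta(1/(k\varepsilon^2))$ | $\Theta(k^{3/2}/\sqrt\varepsilon)$ |
| $k\ge2/\varepsilon$ | $\widetilde O(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |

Throughout, $k\ge1$ and $\varepsilon\in(0,1/4]$, and all hidden constants are absolute. Let
$$Q_2(k,\varepsilon)=\frac1\varepsilon+\min\left\{\frac{k^{5/4}}{\sqrt\varepsilon},\frac1{k\varepsilon^2}\right\},\qquad Q_1(k,\varepsilon)=\frac1\varepsilon+\frac{k^{3/2}}{\sqrt\varepsilon}.$$

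**Theorem 1.** *There is a randomized algorithm that makes $O(Q_2(k,\varepsilon))$ queries to a labeled complete graph $G$ and has the following guarantees.*

- *On a $k$-clusterable $G$, it answers "YES" with probability at least $0.9$.*
- *On a $G$ that is $\varepsilon$-far from being $k$-clusterable, it answers "NO" with probability at least $0.9$.*

The algorithm finds some clusters explicitly and counts the others statistically, by measuring how long a random vertex waits for a $(+)$ neighbor. Balancing the two phases gives the exponent $5/4$. The first phase alone gives a one-sided tester.

**Theorem 2.** *There is an algorithm with the guarantees of Theorem 1 that never answers "NO" on a $k$-clusterable graph and makes $O(Q_1(k,\varepsilon))$ queries. For $k\ge2/\varepsilon$, it makes $O(1/\varepsilon)$ queries.*

Both algorithms start by calling the following tester, which we present in Appendix A.

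**Theorem 3.** *There is an $O(1/\varepsilon)$-query algorithm that answers "YES" on every clusterable graph, and answers "NO" with probability at least $0.9$ on every graph that is $\varepsilon$-far from being clusterable.*

With unit-cost arithmetic, all three algorithms run in time linear in their query bounds. Our last result shows that these bounds are optimal.

**Theorem 4.** *Let $n$ be sufficiently large in terms of $k$ and $\varepsilon$. Every adaptive algorithm that distinguishes $k$-clusterable graphs from $\varepsilon$-far graphs with probability at least $2/3$ makes $\Omega(Q_2(k,\varepsilon))$ queries. If it has one-sided error and $k<1/\varepsilon$, it makes $\Omega(Q_1(k,\varepsilon))$ queries.*

Apart from the term $1/\varepsilon$, the lower bounds use perfectly clusterable graphs, so the extra cost comes entirely from counting clusters. At $k=\lfloor1/(2\varepsilon)\rfloor$, the gap between the two kinds of error is quadratic: $\Theta(1/\varepsilon)$ against $\Theta(1/\varepsilon^2)$.

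**Further Comparison with Related Work.** The exponent $4/3$ also appears in Goldreich & Ron (2011), for *non-adaptive* testing of clusterability. Adaptivity removes their obstacle, but it does not remove ours.

Our problem resembles testing the support size of a distribution (Ferreira Pinto Jr. & Harms, 2025). There, comparing samples is free and distance is total variation. Here, each comparison costs a query and distance counts pairs. Chakrabarty et al. (2026, Appendix A) give non-adaptive lower bounds for estimating the number of parts of a partition. In their setting even the smallest parts matter, so the bounds grow with $n$.

We use several existing ideas.

- Our first phase is the Pivot process of Ailon et al. (2008). Deng et al. (2026) use essentially this process on clusterable inputs, with $O(k^2\ln k/\varepsilon)$ queries.
- The greedy merging bound inside Lemma 3.1 appears in Derakhshan et al. (2026).
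- Counting components through their inverse sizes is standard in sublinear algorithms (Chazelle et al., 2005). The product statistic we apply to it is a betting test (see Waudby-Smith & Ramdas, 2024).
- Appendix A compares neighborhoods, as do Goldreich & Ron (2011), Cohen-Addad et al. (2021) and Davies et al. (2023). Its analysis uses min-hashing (Broder, 1997).
- Lemma 4.2 is a label-by-label version of the comparison argument of Dobrushin (1970).

## 2 Preliminaries

**Notation.** Let $n=|V|\ge2$ and $\operatorname{vol}(S)=|S|/n$. The set $N[v]$ consists of $v$ and its $(+)$ neighbors. A *query* $(u,v)$ tells whether $u\in N[v]$. To *draw* a vertex is to sample it uniformly from $V$, independently of everything else. A geometric variable with parameter $p$ takes values in $\{1,2,\dots\}$, has mean $1/p$, and has second moment at most $2/p^2$.

**Definition 1** (Clusterability). The *cost* of a partition of $V$ counts the $(+)$ edges between its parts and the $(-)$ edges inside them. We write $\mathsf{OPT}(G)$ for the least cost. The graph is *clusterable* if $\mathsf{OPT}(G)=0$. It is *$k$-clusterable* if some partition into at most $k$ parts has cost $0$.

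**Definition 2** ($\varepsilon$-far). The graph is *$\varepsilon$-far* from being clusterable (resp. $k$-clusterable) if every partition (resp. every partition into at most $k$ parts) has cost at least $\varepsilon\binom n2$.

Note that $\varepsilon\binom n2\ge\varepsilon n^2/4$. A tester has *one-sided error* if it answers "YES" with probability $1$ on every graph with the property.

## 3 Upper Bounds for Testing $k$-Clusterability

Set $\alpha=\varepsilon/100$ and $\eta=\alpha/200$. The tester of Theorem 3 with parameter $\eta$ rejects graphs with $\mathsf{OPT}(G)>\eta n^2$. We call $G$ *overfull* if it is $\varepsilon$-far from being $k$-clusterable and $\mathsf{OPT}(G)\le\eta n^2$. It remains to reject overfull graphs.

No graph is overfull when $k\ge2/\varepsilon$. Indeed, send each cluster of an optimal partition to a random one of $k$ bins. The expected cost is at most $\eta n^2+\binom n2/k<\varepsilon\binom n2$. So Theorem 3 settles this range, and we assume from now on that $k<2/\varepsilon$. In particular, $k\alpha\le1$.

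For an overfull $G$, fix an optimal partition $C_1,C_2,\dots$ with volumes $p_1\ge p_2\ge\cdots$. Let $C(v)$ be the cluster of $v$, and let $b(v)=\operatorname{vol}(N[v]\setminus C(v))$. Then
$$\frac1n\sum_v b(v)\le2\eta=\frac\alpha{100}.\tag{1}$$

We first show that the surplus of clusters is visible at a single scale.

**Lemma 3.1.** *If $G$ is overfull, there is $\tau\in(0,1/k]$ such that $\sum_i\min\{p_i,\tau\}\ge k\tau+5\alpha/\tau$.*

*Proof.* Let $\rho=\sum_{i>k}p_i$, which is positive since $G$ is overfull. The function $F(x)=\sum_i\min\{p_i,x\}-kx$ is concave, and
$$F(x)=\rho-\sum_{i\le k}\max\{x-p_i,0\}\qquad\text{for }x\ge p_{k+1}.$$
We have $F(p_{k+1})=\rho$ and $F(1/k)\le0$. Hence $F(L)=0$ for some $L\in(p_{k+1},1/k]$.

Put $C_1,\dots,C_k$ in separate bins. Add the other clusters one at a time, each to a currently lightest bin. Before each addition, the volume added so far is less than $\rho=\sum_{i\le k}\max\{L-p_i,0\}$, so the lightest bin has volume less than $L$. The resulting $k$-partition costs at most $(\eta+L\rho)n^2$. Therefore $L\rho\ge\varepsilon/4-\eta\ge20\alpha$.

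Take $\tau=\max\{p_{k+1},L/2\}$. It lies in the first half of $[p_{k+1},L]$, so concavity gives $F(\tau)\ge\rho/2$. Thus $\tau F(\tau)\ge L\rho/4\ge5\alpha$. $\square$

We fix this $\tau$ for the analysis. The algorithms do not know it.

### 3.1 Finding Clusters

---
**Algorithm 1. $\mathrm{Pivot}(m)$**

1. Draw $m$ vertices one at a time. A vertex becomes a *pivot* if it lies outside $N[v]$ for every earlier pivot $v$.
2. If $k+1$ pivots are found, stop and answer "NO". Otherwise return the pivots.
---

The algorithm makes at most $km$ queries and never rejects a $k$-clusterable graph.

For the analysis, let the draws continue forever. Write $v_1,v_2,\dots$ for the pivots, and set $U_0=V$ and $U_t=U_{t-1}\setminus N[v_t]$. Then $v_{t+1}$ is uniform in $U_t$. Let $T_t$ count the draws after the $t$-th pivot, up to and including the next one. Conditioned on the sequence of pivots, $T_t$ is geometric with mean $1/\operatorname{vol}(U_t)$.

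A pivot with wrong edges may remove parts of many clusters. The next lemma shows that the surplus survives this.

**Lemma 3.2.** *If $G$ is overfull, then with probability at least $0.99$ there are at least $k+1$ pivots and, for all $0\le t\le k$,*
$$\sum_i\min\{\operatorname{vol}(C_i\cap U_t),\tau\}\ \ge\ (k-t)\tau+4\alpha/\tau.\tag{2}$$

*Proof.* Let $\Phi_t$ be the left side of (2) minus $(k-t)\tau$. By Lemma 3.1, $\Phi_0\ge5\alpha/\tau$.

Write $v=v_{t+1}$ and $x=\operatorname{vol}(N[v]\cap U_t)$. Removing $N[v]$ lowers the sum in (2) by at most $x$, and also by at most $\tau+b(v)$. Hence
$$\Phi_t-\Phi_{t+1}\le\min\{x-\tau,\ b(v)\}\le b(v)x/\tau.$$
The last inequality holds because the minimum is nonpositive when $x\le\tau$.

Since adjacency is symmetric,
$$\mathbb E[b(v)x\mid U_t]=\frac1{n|U_t|}\sum_{\substack{u,w\in U_t\\ w\in N[u]}}b(u)=\mathbb E\Big[\frac1n\sum_{u\in U_t\setminus U_{t+1}}b(u)\ \Big|\ U_t\Big].$$
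Each vertex is removed once. So by (1), the nonnegative quantities $b(v)x/\tau$, summed over the whole process, have expectation at most $\alpha/(100\tau)$. With probability at least $0.99$, their sum is at most $\alpha/\tau$. In that case $\Phi_t\ge4\alpha/\tau$ throughout the process. This gives (2), and it keeps $U_t$ nonempty for $t\le k$. $\square$

Call a pivot sequence *good* if it satisfies the conclusion of Lemma 3.2. The left side of (2) is at most $\operatorname{vol}(U_t)$. So by the AM–GM inequality and $\tau\le1/k$, a good sequence satisfies
$$\operatorname{vol}(U_{k-i})\ge\max\{i\tau,\ 4\sqrt{\alpha i}\}\quad(1\le i\le k),\qquad\operatorname{vol}(U_k)\ge4\alpha k.\tag{3}$$

*Proof of Theorem 2.* Run the tester of Theorem 3 with parameter $\eta$, and then $\mathrm{Pivot}(m)$ with $m=\lceil50\sqrt{k/\alpha}+25/(\alpha k)\rceil$. Answer "YES" unless one of them rejects. The error is one-sided, and the number of queries is $O(1/\varepsilon+km)=O(Q_1(k,\varepsilon))$.

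Suppose $G$ is overfull, and condition on a good pivot sequence. By (3),
$$\mathbb E[T_0+\dots+T_k]\le\sum_{i=1}^k\frac1{4\sqrt{\alpha i}}+\frac1{4\alpha k}\le\frac m{100}.$$
By Markov's inequality and Lemma 3.2, the algorithm finds $k+1$ pivots with probability at least $0.98$. $\square$

### 3.2 Counting the Remaining Clusters

With two-sided error we can stop Algorithm 1 early. We then test whether the uncovered set $U$ has more clusters than the remaining budget $\kappa$. The parameter $\theta$ below serves as an upper bound on $\tau$.

---
**Algorithm 2. $\mathrm{Count}(U,\kappa,\theta)$**
**Input:** A set $U$ whose membership can be decided with at most $k$ queries; an integer $1\le\kappa\le k$; a number $\theta\ge\sqrt{\alpha/\kappa}$.

1. Set $s=\lceil160\kappa\theta^3/\alpha^2\rceil$ and $\lambda=\alpha/(16\kappa\theta)$.
2. For $i=1,\dots,s$, draw a vertex $v$. If $v\notin U$, set $Y_i=0$. Otherwise draw vertices $w$ until $w\in N[v]\cap U$, and let $Y_i$ be the number of these draws. Check $w\in U$ only after finding $w\in N[v]$.
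3. If Step 2 exceeds $300ks$ queries in total, stop and answer "NO".
4. Answer "NO" if $W=\prod_{i=1}^s\big(1+\lambda(Y_i-\kappa)\big)\ge100$. Otherwise answer "YES".
---

**Lemma 3.3.** *Algorithm 2 makes $O(k+k\kappa\theta^3/\alpha^2)$ queries and has the following guarantees.*

- *If $G$ is clusterable and $U$ is a union of at most $\kappa$ of its clusters, it answers "YES" with probability at least $0.98$.*
- *If $G$ is overfull, $\tau\le\theta$, and $\sum_i\min\{\operatorname{vol}(C_i\cap U),\tau\}\ge\kappa\tau+4\alpha/\tau$, it answers "NO" with probability at least $0.99$.*

*Proof.* Step 3 gives the query bound. Define the $Y_i$ as if Step 2 ran to completion, and let $d(v)=\operatorname{vol}(N[v]\cap U)$. Given $v\in U$, the variable $Y_i$ is geometric with parameter $d(v)$. Since $\theta\ge\sqrt{\alpha/k}\ge\alpha$, we have $\lambda\kappa\le1/16$. So all factors of $W$ are positive.

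In the first case, each cluster in $U$ contributes exactly $1$ to $\mathbb E[Y_i]=\frac1n\sum_{v\in U}1/d(v)$. Hence $\mathbb E[Y_i]\le\kappa$ and $\mathbb E[W]\le1$. Also $N[v]\subseteq U$ for $v\in U$, so a round makes at most $k+\kappa+k\le3k$ queries in expectation. By Markov's inequality, Steps 3 and 4 each reject with probability at most $0.01$.

In the second case, define
$$M(x)=\frac1n\sum_{v\in U}\frac1{\max\{d(v),x\}}.$$
We have $d(v)\le\operatorname{vol}(C(v)\cap U)+b(v)$. The function $y\mapsto1/\max\{y,\tau\}$ is nonincreasing and $\tau^{-2}$-Lipschitz. Together with (1), this gives
$$M(\tau)\ge\frac1\tau\sum_i\min\{\operatorname{vol}(C_i\cap U),\tau\}-\frac\alpha{100\tau^2}\ge\kappa+\frac{3\alpha}{\tau^2}.$$
Let $\sigma=\max\{\tau,\sqrt{\alpha/\kappa}\}\le\min\{\theta,1\}$ and $g=M(\sigma)-\kappa$. We claim that $g\ge2\alpha/\sigma^2$. This is clear if $\sigma=\tau$. Otherwise $\kappa=\alpha/\sigma^2$, and the claim follows from $M(\sigma)\ge(\tau/\sigma)M(\tau)\ge3\alpha/\sigma^2$.

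Raising the geometric parameter from $d(v)$ to $\max\{d(v),\sigma\}$ gives independent variables $Z_i$, coupled so that $Z_i\le Y_i$. They satisfy
$$\mathbb E[Z_i]=\kappa+g,\qquad\mathbb E[(Z_i-\kappa)^2]\le\mathbb E[Z_i^2]\le2(\kappa+g)/\sigma.$$
Since $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$,
$$\mathbb E\left[\frac1{1+\lambda(Z_i-\kappa)}\right]\le1-\lambda g+\lambda\left(\frac{4\lambda\kappa}\sigma+\frac{4\lambda g}\sigma\right).$$
Here $4\lambda\kappa/\sigma\le\alpha/(4\sigma^2)\le g/8$ and $4\lambda/\sigma\le\alpha/(4\kappa\sigma^2)\le1/4$. So the right side is at most
$$1-\lambda g/2\le\exp\left(-\frac{\alpha^2}{16\kappa\theta^3}\right).$$
Thus $\mathbb E[1/W]\le e^{-10}$, and $\Pr[W<100]\le100e^{-10}<0.01$. $\square$

We now combine the two phases.

---
**Algorithm 3. An optimal algorithm for testing $k$-clusterability**

1. Run the tester of Theorem 3 with parameter $\eta$, and answer "NO" if it does. Otherwise, if $k\ge2/\varepsilon$, answer "YES".
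2. If $k\ge\varepsilon^{-2/3}$, return $\mathrm{Count}(V,k,1/k)$.
3. Run $\mathrm{Pivot}(m)$ with $m=\lceil300k^{1/4}/\sqrt\alpha\rceil$, and answer "NO" if it does. Otherwise let $t$ be the number of pivots, and let $\kappa=k-t$.
4. If $\kappa=0$, draw $\lceil2/(\alpha k)\rceil$ vertices. Answer "NO" if one lies in $U_k$, and "YES" otherwise.
5. If $\kappa\ge1$, return $\mathrm{Count}(U_t,\kappa,\theta)$ with $\theta=k^{1/12}\kappa^{-1/3}\sqrt\alpha$.
---

*Proof of Theorem 1.* Both calls to Algorithm 2 satisfy its input conditions. Steps 1 and 4 make $O(1/\varepsilon)$ queries, and Step 2 makes $O(1/\varepsilon+1/(k\varepsilon^2))$. In Step 5 we have $\kappa\theta^3/\alpha^2=k^{1/4}/\sqrt\alpha$, so Steps 3 and 5 make $O(k^{5/4}/\sqrt\varepsilon)$ queries. The two terms of the minimum in $Q_2$ cross at $k=\varepsilon^{-2/3}$. The total is therefore $O(Q_2(k,\varepsilon))$.

If $G$ is $k$-clusterable, then $U_t$ is a union of at most $k-t$ clusters. Only Algorithm 2 can reject, and it does so with probability at most $0.02$.

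Suppose $G$ is $\varepsilon$-far. If it is not overfull, Step 1 rejects with probability at least $0.9$. If it is overfull and $k\ge\varepsilon^{-2/3}$, Step 2 rejects with probability at least $0.99$ by Lemmas 3.1 and 3.3.

In the remaining case, condition on a good pivot sequence and define
$$R=\sum_{i=1}^k(i/k)^{1/3}\,T_{k-i}.$$
By (3), $\mathbb E[R]\le\tau^{-1}k^{-1/3}\sum_{i\le k}i^{-2/3}\le3/\tau$. So $R\le300/\tau$ with probability at least $0.99$. Assume that this holds and that Step 3 does not reject.

If $\kappa=0$, then by (3), Step 4 misses $U_k$ with probability at most $e^{-8}$. If $\kappa\ge1$, then
$$m<T_0+\dots+T_t\le(k/\kappa)^{1/3}R\le300(k/\kappa)^{1/3}/\tau,$$
which gives $\tau\le\theta$. By (2) and Lemma 3.3, Step 5 rejects with probability at least $0.99$. The total failure probability is at most $0.03$. $\square$

## 4 Lower Bounds for Testing $k$-Clusterability

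Our hard instances have about $k/2$ heavy clusters and about $k/2$ light ones. The surplus is hidden among the light clusters, and the heavy clusters make light vertices expensive to recognize.

Let $k\ge200$ and $j=\lfloor k/2\rfloor$. Fix $r\in(0,1/2]$ and an integer $1\le D\le j$. Set $\delta=D/j$, $j_0=j$ and $j_1=j+D$. For $z\in\{0,1\}$, the distribution $\pi_z$ gives

- mass $(1-r)/(k-j)$ to each of $k-j$ *heavy* colors, and
- mass $r/j_z$ to each of the *light* colors $\ell_1,\dots,\ell_{j_z}$.

All nonzero masses lie in $[r/k,2/k]$, and $\|\pi_0-\pi_1\|_1\le2r\delta$. To sample a graph from $\mathcal D_z$, give the vertices independent colors $X_v\sim\pi_z$, and label a pair $(+)$ exactly when its colors agree. Every graph from $\mathcal D_0$ is $k$-clusterable.

**Lemma 4.1.** *If $Dr^2\ge2\varepsilon k^2$, then a graph from $\mathcal D_1$ is $\varepsilon$-far from being $k$-clusterable with probability $1-o(1)$ as $n\to\infty$.*

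*Proof.* With probability $1-o(1)$, each of the $k+D$ colors has at least $w=\lceil rn/(2k)\rceil$ vertices. Keep $w$ vertices of each color, and choose one of them uniformly and independently for each color. Any $k$-partition puts at least $D$ pairs of chosen vertices together, and these are $(-)$ edges. Each such edge is chosen with probability $1/w^2$. So the partition costs at least $Dw^2\ge\varepsilon n^2/2$. $\square$

Negative answers create dependencies among the colors, and we must control these to relative precision $O(\delta)$. Set $\Delta=\lfloor k/100\rfloor$. Consider a graph $H$ in which some vertices are *exposed* and have fixed colors. The others are *hidden* and have degree at most $\Delta$. Let $\mu_z$ be the law of independent $\pi_z$-colors on the hidden vertices, conditioned on every edge of $H$ with a hidden endpoint having two different colors.

**Lemma 4.2.** *Let $v$ be hidden, and let $a$ be a color that appears on no exposed neighbor of $v$. Then*
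$$\pi_z(a)/2\le\mu_z(X_v=a)\le2\pi_z(a)\qquad(z=0,1),$$
$$|\mu_0(X_v=a)-\mu_1(X_v=a)|\le3|\pi_0(a)-\pi_1(a)|+5\pi_0(a)\|\pi_0-\pi_1\|_1.$$

The proof is in Appendix B. Now let $a$ be any color in the support of $\pi_0$. By the lemma, the two probabilities $\mu_z(X_v=a)$ are either both zero or both positive. In the latter case,
$$\left|\frac{\mu_1(X_v=a)}{\mu_0(X_v=a)}-1\right|\le\begin{cases}20r\delta&\text{if $a$ is heavy,}\\16\delta&\text{if $a$ is light.}\end{cases}\tag{4}$$

**Lemma 4.3.** *Every deterministic algorithm that makes at most $q$ queries satisfies*
$$\Big|\Pr_{\mathcal D_0}[\mathrm{YES}]-\Pr_{\mathcal D_1}[\mathrm{YES}]\Big|=O\left(\sqrt{qr\delta^2/k}+qr/k^2\right).$$
*If it accepts every $k$-clusterable graph, then $\Pr_{\mathcal D_1}[\mathrm{NO}]=O(qr/k^2)$.*

*Proof.* We simulate the algorithm with a more informative oracle. Initially all vertices are hidden and $H$ has no edges. There are two kinds of moves.

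- $\mathrm{Compare}(u,v)$: if $X_u\ne X_v$, reply "different" and add $uv$ to $H$. Otherwise reply with the common color and expose both vertices.
- $\mathrm{Expose}(v)$: reply with the color of $v$ and expose $v$.

A heavy color is reported by its name. A light color is reported only by its index in the order of first appearance.

A repeated query, a query $(v,v)$, or a query between two exposed vertices needs no move. Any other query is answered by Compare. We then apply Expose to each hidden endpoint whose degree in $H$ has reached $\Delta$. Thus hidden vertices always have degree at most $\Delta$. There are at most $q$ Compare moves and at most $2q/\Delta\le400q/k$ Expose moves. We *abort* as soon as more than $j/2$ light colors have appeared.

**The law of one reply.** Fix a history in which $t\le j/2$ light colors have appeared. Let $P_z$ be the law of the next reply under $\mathcal D_z$. By symmetry, $P_z$ does not depend on the true identities of these $t$ colors, so we may take them to be $\ell_1,\dots,\ell_t$. The hidden colors then have law $\mu_z$.

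Consider the reply that reports a given heavy or previously seen color $a$. If the move involves one hidden vertex $v$, this reply is impossible or has probability $\mu_z(X_v=a)$. If it involves two, the probability is $\mu_z(X_u=a)\,\mu_z(X_v=a\mid X_u=a)$. Conditioning on $X_u=a$ amounts to exposing $u$, so Lemma 4.2 and (4) apply to both factors.

The probability of reporting a new light color is the same expression with $a=\ell_{t+1}$, multiplied by $j_z-t$. Note that $1\le(j_1-t)/(j_0-t)\le1+2\delta$.

It follows that $P_0$ and $P_1$ have the same support. Their ratio is $1+O(r\delta)$ on heavy replies and $1+O(\delta)$ on light replies. Put $\omega=1$ for Expose and $\omega=1/k$ for Compare. The bound $\mu_z(X_v=a)\le2\pi_z(a)$ shows that, under either law, heavy replies have total probability $O(\omega)$ and light replies have total probability $O(\omega r)$.

For Compare, the reply "different" has probability at least $1-8/k$. By the estimates for the other replies, its probabilities under $P_0$ and $P_1$ differ by $O(\omega r\delta)$. Summing over all replies $o$, we obtain
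$$\mathrm{KL}(P_1\|P_0)\le\sum_o\frac{(P_1(o)-P_0(o))^2}{P_0(o)}=O(\omega r^2\delta^2+\omega r\delta^2+\omega^2r^2\delta^2)=O(\omega r\delta^2).$$

**The whole transcript.** In every run, the weights $\omega$ sum to $O(q/k)$. By the chain rule, the two laws of the possibly aborted transcript have divergence $O(qr\delta^2/k)$. The expected number of light replies is $O(qr/k)$ under either law, so we abort with probability $O(qr/k^2)$. A transcript that is not aborted determines the output. Pinsker's inequality now gives the first claim.

For the second claim, every transcript that is possible under $\mathcal D_1$ is also possible under $\mathcal D_0$. So the algorithm can answer "NO" only if the simulation aborts. $\square$

*Proof of Theorem 4.* We first prove the bound $\Omega(1/\varepsilon)$ uniformly in $k$. Compare the all-$(+)$ graph with a graph whose edges are $(-)$ independently with probability $2\varepsilon$. In the latter, a fixed partition errs on each pair independently with probability at least $2\varepsilon$. By the Chernoff bound and a union bound over at most $n^n$ partitions, this graph is $\varepsilon$-far with probability $1-o(1)$. An algorithm with $q$ queries sees a $(-)$ edge with probability at most $2\varepsilon q$. Hence $q=\Omega(1/\varepsilon)$.

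**Two-sided error.** If $k<200$ or $k>1/(64\varepsilon)$, then $Q_2=O(1/\varepsilon)$ and we are done. Otherwise, apply Lemma 4.3 and average over the coins of the tester. Whenever $Dr^2\ge2\varepsilon k^2$, this and Lemma 4.1 give
$$q=\Omega\left(\frac{k^2}r\min\left\{1,\frac k{D^2}\right\}\right).$$

- If $\varepsilon k^{3/2}\le1/8$, take $D=\lceil\sqrt k\rceil$ and $r=\sqrt{2\varepsilon}\,k^{3/4}\le1/2$. Then $q=\Omega(k^{5/4}/\sqrt\varepsilon)$.
- If $\varepsilon k^{3/2}>1/8$, take $r=1/2$ and $D=\lceil8\varepsilon k^2\rceil$. Then $\sqrt k\le D\le16\varepsilon k^2\le j$, and $q=\Omega(1/(k\varepsilon^2))$.

In both cases $q=\Omega(Q_2(k,\varepsilon))$.

**One-sided error.** If $k<200$, then $Q_1=O(1/\varepsilon)$. If $200\le k\le1/(32\varepsilon)$, take $D=j$ and $r=\sqrt{8\varepsilon k}$, so that Lemma 4.1 applies. Almost every fixing of the coins accepts all of the finitely many $k$-clusterable graphs on $V$. The second claim of Lemma 4.3 then gives $q=\Omega(k^2/r)=\Omega(k^{3/2}/\sqrt\varepsilon)$.

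Finally, let $1/(32\varepsilon)<k<1/\varepsilon$. Every $k$-partition of the all-$(-)$ graph costs at least $n(n-k)/(2k)$, so this graph is $\varepsilon$-far for large $n$. A one-sided tester can reject it only if the queried pairs form a graph that is not $k$-colorable. In an optimal coloring of such a graph, every two color classes are joined by an edge. Hence $q\ge\binom{k+1}2=\Omega(k^{3/2}/\sqrt\varepsilon)$. $\square$

## 5 Discussion and Conclusion

Testing $k$-clusterability consists of two tasks. Checking that the graph is made of clusters always takes $\Theta(1/\varepsilon)$ queries. Counting the clusters takes more exactly when $\varepsilon^{-2/5}\ll k\ll1/\varepsilon$.

Two directions remain open. Our algorithms use adaptivity throughout, and we do not know the non-adaptive complexity as a function of $k$. We also do not know whether $O(Q_2(k,\varepsilon))$ queries suffice for tolerant testing, where graphs that are $c\varepsilon$-close to being $k$-clusterable must be accepted for a small constant $c>0$.

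## References

- N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
- N. Bansal, A. Blum, S. Chawla. Correlation clustering. *FOCS*, 2002.
- E. Blais, C. Seth. New graph and hypergraph container lemmas with applications in property testing. arXiv:2403.18777, 2024.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- D. Chakrabarty, A. Dudeja, D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.
- B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.*, 2005.
- V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. *ICML*, 2021.
- S. Davies, B. Moseley, H. Newman. Fast combinatorial algorithms for min max correlation clustering. *ICML*, 2023.
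- C. Deng, J. Gao, S. He, C. Wang. Efficient testing for correlation clustering: improved algorithms and optimal bounds. *ICLR*, 2026.
- M. Derakhshan, A. Ghasemi, R. Rajaraman, O. Wasim, T. Wilson. Competitive random-order correlation k-clustering. arXiv:2609.35555, 2026.
- R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 1970.
- R. Ferreira Pinto Jr., N. Harms. Testing support size more efficiently than learning histograms. *STOC*, 2025.
- O. Goldreich, D. Ron. Algorithmic aspects of property testing in the dense graphs model. *SIAM J. Comput.*, 2011.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

## A An Optimal Algorithm for Testing Clusterability

Let $J(u,v)=|N[u]\triangle N[v]|/|N[u]\cup N[v]|$, and let $A=\sum_{\{u,v\}\in E^+}J(u,v)$.

**Lemma A.1.** $\mathsf{OPT}(G)\le2A$.

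*Proof.* Splitting each symmetric difference in two gives
$$A=\sum_u\sum_{w\in N[u]}\frac{|N[w]\setminus N[u]|}{|N[u]\cup N[w]|}.\tag{5}$$
Order $V$ uniformly at random, and let $c(u)$ be the first vertex of $N[u]$. Call $w$ a *center* if $c(w)=w$. Each center $w$ forms the cluster $\{u:c(u)=w\}$. Every remaining vertex is *stranded* and forms a singleton. We bound the expected number of errors of three kinds.

*A $(-)$ edge inside a cluster.* For $w\in N[u]$, the vertex $u$ joins a center $w$ with probability $1/|N[u]\cup N[w]|$. It then has at most $|N[w]\setminus N[u]|$ negative edges in its cluster. Each such edge is counted at both ends, so by (5) the expectation is at most $A/2$.

*A $(+)$ edge $uv$ with $c(u)\ne c(v)$.* This happens exactly when the first vertex of $N[u]\cup N[v]$ lies in $N[u]\triangle N[v]$. The expectation is $A$.

*A cut $(+)$ edge $uv$ with $c(u)=c(v)$.* Both ends of such an edge are stranded. We have
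$$\Pr[u\text{ is stranded}]=\sum_{w\in N[u]}\left(\frac1{|N[u]|}-\frac1{|N[u]\cup N[w]|}\right).$$
By (5), $\sum_u|N[u]|\Pr[u\text{ is stranded}]=A$. So the expectation is at most $A/2$.

The expected cost of the partition is thus at most $2A$. $\square$

---
**Algorithm 4. An $O(1/\varepsilon)$-query tester for clusterability**

1. Perform $s=\lceil20/\varepsilon\rceil$ trials. In each, draw $u$ and $v$. If $v\in N[u]$, draw vertices $w$ until $w\in N[u]\cup N[v]$, and answer "NO" if $w\in N[u]\triangle N[v]$.
2. Answer "YES" once all trials have passed or more than $300s$ queries have been made.
---

*Proof of Theorem 3.* The algorithm makes $O(1/\varepsilon)$ queries. In a clusterable graph, $v\in N[u]$ implies $N[u]=N[v]$, so the answer is always "YES".

On any graph, the expected number of queries in a trial is at most
$$1+\frac1{n^2}\sum_u\sum_{v\in N[u]}\frac{2n}{|N[u]|}=3.$$
So the query limit is exceeded with probability at most $0.01$. If $G$ is $\varepsilon$-far, a trial rejects with probability $2A/n^2\ge\mathsf{OPT}(G)/n^2\ge\varepsilon/4$. The answer is therefore "NO" with probability at least $1-e^{-5}-0.01>0.9$. $\square$

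## B Missing Proof of Lemma 4.2

Every color has mass at most $p=2/k$, and $p\Delta\le1/50$. Greedy coloring shows that both laws $\mu_z$ are well defined.

Let $L_v(X)$ be the set of colors on the neighbors of a hidden vertex $v$ in $H$. Given all other colors, $X_v$ has law
$$K_z(a\mid X)=\frac{\pi_z(a)\,\mathbf 1[a\notin L_v(X)]}{1-\pi_z(L_v(X))}.$$
The denominator lies in $[1/2,1]$. This gives $\mu_z(X_v=a)\le2\pi_z(a)$ for every hidden $v$ and every $a$. If $a$ appears on no exposed neighbor of $v$, then $\mu_z(a\in L_v(X))\le2p\Delta\le1/2$. Hence $\mu_z(X_v=a)\ge\pi_z(a)/2$.

For the comparison, consider the following Markov chain on pairs of colorings $(X,X')$. Choose a uniformly random hidden vertex $v$, and resample $(X_v,X'_v)$ from a maximal coupling of $K_0(\cdot\mid X)$ and $K_1(\cdot\mid X')$. Start from $\mu_0\times\mu_1$. Each step preserves both marginals. So a limit point of the time-averaged laws is a stationary law with marginals $\mu_0$ and $\mu_1$. Let $(X,X')$ have this law.

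Let $e_{v,a}$ be the probability that exactly one of $X_v,X'_v$ equals $a$. Put
$$e_a=\max_v e_{v,a},\qquad S=\sum_ae_a,\qquad\gamma=\|\pi_0-\pi_1\|_1.$$
Stationarity and the maximality of the coupling give
$$e_{v,a}=\mathbb E\,|K_0(a\mid X)-K_1(a\mid X')|.$$
Let $B=L_v(X)\triangle L_v(X')$. The two denominators differ by at most $\gamma+\pi_0(B)$, and both are at least $1/2$. Therefore
$$|K_0(a\mid X)-K_1(a\mid X')|\le2|\pi_0(a)-\pi_1(a)|+2\pi_0(a)\mathbf 1[a\in B]+4\pi_0(a)\big(\gamma+\pi_0(B)\big).$$
Exposed vertices have the same colors in $X$ and $X'$. So $\Pr[a\in B]\le\Delta e_a$ and $\mathbb E[\pi_0(B)]\le p\Delta S\le S/50$. Taking expectations and maximizing over $v$, we get
$$e_a\le2|\pi_0(a)-\pi_1(a)|+\frac{e_a}{25}+4\pi_0(a)\left(\gamma+\frac S{50}\right).\tag{6}$$
Summing (6) over $a$ gives $S\le6\gamma+3S/25$, so $S\le7\gamma$. Substituting this into (6) yields
$$e_a\le3|\pi_0(a)-\pi_1(a)|+5\pi_0(a)\gamma.$$
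Since $|\mu_0(X_v=a)-\mu_1(X_v=a)|\le e_a$, the lemma follows. $\square$
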